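# Spatiotemporal Energy Consistency Controls Coarse-Grained Ensembles at a Nearly Linear Rate, up to Leakage into Spurious Wells

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-time energy of a diffusion model can serve as a potential for coarse-grained molecular dynamics (CGMD). Nie et al. recently bounded the Kullback–Leibler (KL) error of its Boltzmann distribution by the square roots of a spatial and a temporal mean-square error. Their bound requires exact terminal matching, and its temporal error contains the partition function, which training does not see. Here we determine the KL error up to a remainder that is nearly linear in the spatial and temporal training errors $S$ and $T$. The KL error equals an explicit *leakage*, which measures the weight of spurious wells, plus $O(T+S\log(1/S))$ for targets at finite Rényi divergence from the Gaussian. No isoperimetry or early stopping is needed, and terminal matching can be replaced by a small final signal-to-noise ratio. In dimension $d\ge3$ the logarithm is necessary, and the leading constant is optimal up to a factor $d/(d-2)$. Leakage cannot be bounded by the training errors. Nevertheless, we prove that CGMD started from the reference ensemble remains accurate for a time almost inversely proportional to these errors, however large the leakage.

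## 1. Introduction

Molecular simulation is limited by the cost of following every atom. Coarse-grained models keep a few coordinates $x\in\mathbb R^d$ and move them in an effective potential. Such a model is thermodynamically faithful when its Boltzmann distribution is close to the distribution $q$ of these coordinates in the atomistic ensemble.

Energy-based diffusion models learn a potential from samples of $q$ alone [1, 2]. They fit an energy $u^\theta_t$ to each distribution $p_t$ along a noising path, and simulate with $u_0^\theta$. For reverse-diffusion sampling, the KL error is at most linear in the excess score matching loss [3]. That guarantee does not cover the Boltzmann distribution $p^\theta\propto e^{-u_0^\theta}$, which can be inaccurate even when the generated samples are good [2].

Nie et al. [4] addressed this problem by also supervising $\partial_tu_t^\theta$. Their main theorem states that, under regularity assumptions and exact matching at $t=1$,

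$$
D_{\rm KL}(q\|p^\theta)\le\mathcal E_{\rm space}+\mathcal E_{\rm time},\tag{1}
$$

where both terms are root-mean-square errors. This leaves three gaps. The rate is the square root of the rate for reverse diffusion. A trained network does not match $p_1$ exactly. Finally, $\mathcal E_{\rm time}$ involves the derivative of the log-partition function, so it is not the quantity being minimized.

Here we replace (1) by a two-sided estimate in terms of the training errors. The KL error is the leakage into spurious wells plus a remainder that is nearly the *square* of the right side of (1). The proof splits the target into subensembles according to the size of the model's error, and transports each along its own probability flow.

We then show that the remainder is asymptotically optimal and that the leakage term cannot be removed. We also obtain two guarantees that contain no leakage term. The right side of (1) already bounds total variation, which improves quadratically on Pinsker's inequality. Moreover, the training errors control CGMD started from reference configurations, which is how the simulations in [4] are initialized. Appendix A discusses earlier work, and Appendix B contains the proofs.

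## 2. Methodology

### 2.1 Diffusion-based Potentials and Their Training Errors

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $\beta\in C^1([0,1])$ be positive. The noising process is

$$
dX_t=-\tfrac12\beta(t)X_t\,dt+\sqrt{\beta(t)}\,dW_t,\qquad X_0\sim q .
$$

Write $p_t$ for the density of $X_t$, $\alpha_t=\exp(-\frac12\int_0^t\beta)$ and $\sigma_t^2=1-\alpha_t^2$. Energies are in thermal units, $p_t^\theta\propto e^{-u_t^\theta}$, and $p^\theta=p_0^\theta$.

The energy residual is $h_t=u_t^\theta+\log p_t$. We measure it by

$$
S=\int_0^1\frac{\beta(t)}2\,\mathbb E_{p_t}|\nabla h_t|^2dt,\qquad
T=\int_0^1\operatorname{Var}_{p_t}(\partial_th_t)\,dt,\qquad
R=\inf_{0<\tau\le1}\operatorname{Var}_{p_\tau}(h_\tau).
$$

Here $S$ is the excess denoising score matching loss with weight $\beta/2$. The error $T$ is at most $\int_0^1\mathbb E_{p_t}(\partial_th_t)^2dt$, the marginal temporal objective of [4] with unit weight. The term $R$ vanishes under terminal matching, $p_1^\theta=p_1$.

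For comparison, the errors in (1) are

$$
\mathcal E_{\rm space}=K\Big[\int_0^1\mathbb E_{p_t}|\nabla h_t|^2dt\Big]^{1/2},\qquad
\mathcal E_{\rm time}=K\Big[\int_0^1\mathbb E_{p_t}\Big|\partial_t\log\frac{p_t}{p_t^\theta}\Big|^2dt\Big]^{1/2},
$$

where $K^2=\max\{1,\int_0^1\mathbb E_{p_t}|v_t|^2dt\}$ and $v_t=-\frac{\beta(t)}2\nabla\log(p_t/\gamma)$. Therefore

$$
S\le\tfrac12(\max\beta)\,K^{-2}\mathcal E_{\rm space}^2,\qquad T\le K^{-2}\mathcal E_{\rm time}^2.\tag{2}
$$

Throughout we assume conditions (H1)–(H3) of Appendix B.1, which are weaker than those of [4].

### 2.2 Two-Sided Characterization of Zero-Time Distribution Error

Fix $b\ge2$. Define the **leakage** $\operatorname{Leak}_b$ as the least $l\ge0$ for which

$$
\tilde p_b=\min\{e^{l}p^\theta,\;b\,q\}
$$

is a probability density. It exists because the integral is continuous in $l$, is at most $1$ at $l=0$, and tends to $b$.

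Thus $\tilde p_b$ is the ensemble left after removing a fraction $1-e^{-\operatorname{Leak}_b}$ of $p^\theta$ from overpopulated regions and renormalizing. The leakage is zero exactly when $p^\theta\le bq$, that is, when the normalized learned potential is nowhere more than $\log b$ below the true one.

The target enters through one function. Put $\ell=\log(q/\gamma)$, and for $0<\zeta\le1/e$ let

$$
A(\zeta)=\log\frac1\zeta+\inf_{\lambda\ge0}\Big\{\lambda+\frac{\mathbb E_q(\ell-\lambda)_+}{\zeta}\Big\},\qquad H(\zeta)=A(\zeta)+\log A(\zeta)+2 .
$$

The number $A(\zeta)$ bounds the KL divergence from $\gamma$ of $q$ conditioned on any macrostate of population at least $\zeta$.

We write $J(p,p')=D_{\rm KL}(p\|p')+D_{\rm KL}(p'\|p)$ and $c_b=(b-1)/\log b$.

**Theorem 1 (Two-sided distribution error bound).** *Suppose $R<\infty$, and set*

$$
\varepsilon_b=\inf_{0<\zeta\le1/e}\max\Big\{c_b\big(\sqrt T+\sqrt R+\sqrt{H(\zeta)S}\,\big)^2,\;b^2\zeta\Big\}.
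$$

*Then*

$$
\big|D_{\rm KL}(q\|p^\theta)-\operatorname{Leak}_b\big|\le\varepsilon_b,\qquad J(q,\tilde p_b)\le\varepsilon_b .
$$

*In particular, if $p^\theta\le bq$, then $D_{\rm KL}(q\|p^\theta)+D_{\rm KL}(p^\theta\|q)\le\varepsilon_b$.*

To make the rate explicit, let $1<r<\infty$ and $r'=r/(r-1)$. Let $D_r=\frac1{r-1}\log\mathbb E_qe^{(r-1)\ell}$ be the Rényi divergence of $q$ from $\gamma$.

**Corollary 2 (Nearly linear rate).** *Let $0<S\le1$.*

*(i) With $\Lambda=D_r+r'\log(b^2/S)$,*

$$
\varepsilon_b\le c_b\Big(\sqrt T+\sqrt R+\sqrt{(\Lambda+\log\Lambda+2)\,S}\Big)^2.\tag{3}
$$

*(ii) If $q(x)=O(e^{-|x|^k})$ for some $k>0$, as assumed in [4], then*

$$
\varepsilon_b\le C_{q,b}\big(T+R+S\log^{\max\{1,2/k\}}(e/S)\big).
$$

Fix a target and a schedule, assume the hypotheses of (1), and let $\mathcal E=\mathcal E_{\rm space}+\mathcal E_{\rm time}\to0$. By (2) and part (ii),

$$
D_{\rm KL}(q\|p^\theta)=\operatorname{Leak}_b+O\big(\mathcal E^2\log^{\max\{1,2/k\}}(1/\mathcal E)\big).
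$$

For models without leakage, the bound $\mathcal E$ is therefore squared, up to logarithms.

### 2.3 Removing Terminal Matching

The spatial error controls $R$ once the noising process has run long enough.

**Proposition 3 (Automatic terminal control).** *If $50\,r'(1+D_r)\,\alpha_1^2\le1$, then $R\le8S$.*

This is a condition on the target and the schedule, and places no restriction on the model. For the schedule used in [4], $\alpha_1^2=e^{-10.05}$, so it holds whenever $r'(1+D_r)\le463$.

## 3. Results and Discussions

### 3.1 Optimality of the Rate and the Constants

The bound (3) has a temporal part, an entropic part $D_rS$, and a logarithmic part $r'S\log(1/S)$. Each is needed.

**Theorem 4 (Optimality).** *Fix $d\ge3$, $b\ge2$, $r\in(1,\infty)$ and the schedule. There are sequences of targets and energies satisfying the hypotheses of (1), with $\operatorname{Leak}_b=0$ and $J:=J(q,p^\theta)\to0$, of each of the following two kinds.*

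*(i) $D_r\le5r'$, $T=o(J)$, and*

$$
r'S\log(1/S)\le\Big(\frac d{d-2}+o(1)\Big)\frac J{c_b}.
$$

*(ii) For any prescribed $\omega\in[0,1]$, $S\log(1/S)=o(J)$ and*

$$
T\le(\omega^2+o(1))\frac J{c_b},\qquad D_rS\le\Big(\frac{d(1-\omega)^2}{d-2}+o(1)\Big)\frac J{c_b}.
$$

*In both cases $S\to0$, and $D_{\rm KL}(q\|p^\theta)/J$ tends to a positive constant depending only on $b$.*

Along these sequences the right side of (3) is at most $(\frac d{d-2}+o(1))J$. Hence no leading coefficient in our bound on $J$ can be lowered uniformly in the dimension. Part (i) also shows that no bound $C(S+T)$ holds uniformly over targets with $D_r\le 5r'$, even without leakage. In this respect the zero-time potential differs from reverse-diffusion sampling.

### 3.2 Origin of the Square-Root Rate

Because $\mathcal E_{\rm time}$ contains the partition function, it does detect leakage. In fact it controls more than (1) asserts. We write $\operatorname{TV}(p,p')=\frac12\int|p-p'|$.

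**Proposition 5 (Total variation at the same rate).** *Under the hypotheses of (1),*

$$
\max\{D_{\rm KL}(q\|p^\theta),\operatorname{TV}(q,p^\theta)\}\le\mathbb E_q\Big|\log\frac q{p^\theta}\Big|\le\mathcal E_{\rm space}+K^{-1}\mathcal E_{\rm time}.
$$

Combining (1) with Pinsker's inequality gives only $\operatorname{TV}\le\sqrt{\mathcal E/2}$. The training errors, in contrast, can miss leakage completely.

**Proposition 6 (Invisible leakage).** *Let $q=\gamma$ and $m>0$. There are energies satisfying the hypotheses of (1) for which $S\to0$ and $\int_0^1\mathbb E_{p_t}(\partial_th_t)^2dt\to0$, while*

$$
D_{\rm KL}(q\|p^\theta)\to\log(1+m),\qquad \operatorname{TV}(q,p^\theta)\to\frac m{1+m},\qquad\limsup\mathcal E\le2m .
$$

Large $m$ shows that the leakage term in Theorem 1 cannot be dropped. Small $m$ shows that the exponent of $\mathcal E$ in Proposition 5 is optimal. By Theorem 1, for a fixed target, leakage is the only mechanism that produces a KL error of order $\mathcal E$.

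### 3.3 Thermodynamic Fidelity of Finite-Length Simulations

A spurious well affects a simulation only if the trajectory reaches it. Let $s$ denote physical time, and take unit masses. Consider any Markov process $(Y_s,V_s)$ that satisfies $Y_s=Y_0+\int_0^sV_{s'}\,ds'$ and leaves $p^\theta\otimes\gamma$ invariant. Langevin dynamics in the potential $u_0^\theta$, with any friction, is the main example. Let $q_s^{\rm MD}$ be the law of $Y_s$ when $(Y_0,V_0)\sim q\otimes\gamma$.

**Theorem 7 (Simulation error without a leakage term).** *Suppose $R<\infty$ and $h_0\in C^1$. For $1<j\le\infty$, let $\Gamma_j=\|\nabla h_0\|_{L^j(q)}$. Then for every $s\ge0$,*

$$
\operatorname{TV}(q,q_s^{\rm MD})\le\sqrt{\varepsilon_2}+1.2\,s\,\Gamma_j\,\varepsilon_2^{\,1-1/j}.
$$

The assumptions of [4] give $|\nabla h_0(x)|\le\Gamma(1+|x|)$ for some $\Gamma$, and $q(x)=O(e^{-|x|^k})$. Hence $\Gamma_j\le C_q\Gamma j^{1/k}$. For small $\varepsilon_2$, the choice $j=\log(1/\varepsilon_2)$ yields

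$$
\operatorname{TV}(q,q_s^{\rm MD})\le\sqrt{\varepsilon_2}+C_q'\,\Gamma\,s\,\varepsilon_2\log^{1/k}(1/\varepsilon_2).
$$

For bounded $\Gamma$, the simulated ensemble is thus accurate for a time of almost $1/\varepsilon_2$, even if nearly all of $p^\theta$ lies in spurious wells. The zero-time force error need not be small.

## 4. Conclusions

We have separated the zero-time distribution error into leakage and a remainder. Spatial and temporal supervision control the remainder at a nearly linear rate, with asymptotically optimal constants in high dimension. They cannot control leakage, but together with a bound on the forces they limit how quickly a simulation reaches it. These are population-level statements. Finite-sample guarantees, and model classes that exclude leakage by design, remain to be studied.

## Data Availability

No data were used in this work.

## References

1. Arts, M. et al. Two for One: Diffusion Models and Force Fields for Coarse-Grained Molecular Dynamics. *J. Chem. Theory Comput.* 2023, 19, 6151–6159.
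2. Plainer, M.; Wu, H.; Klein, L.; Günnemann, S.; Noé, F. Consistent Sampling and Simulation: Molecular Dynamics with Energy-Based Diffusion Models. *NeurIPS* 2025.
3. Song, Y.; Durkan, C.; Murray, I.; Ermon, S. Maximum Likelihood Training of Score-Based Diffusion Models. *NeurIPS* 2021.
4. Nie, Y.; Wang, L.; Zhang, H.; Liu, C.; Hu, D. Spatiotemporal Energy Consistency Enables Reliable Coarse-Grained Molecular Dynamics from Diffusion Models. arXiv:2611.10517, 2026.
5. Choi, K.; Meng, C.; Song, Y.; Ermon, S. Density Ratio Estimation via Infinitesimal Classification. *AISTATS* 2022.
6. Yu, H.; Klami, A.; Hyvärinen, A.; Korba, A.; Chehab, O. Density Ratio Estimation with Conditional Probability Paths. *ICML* 2025.
7. Guth, F.; Kadkhodaie, Z.; Simoncelli, E. P. Learning Normalized Image Densities via Dual Score Matching. *NeurIPS* 2025.
8. Yu, H. et al. Learning Energy-Based Models from Stochastic Interpolants using Spatiotemporal Differences. arXiv:2605.26850, 2026.
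9. Koehler, F.; Heckett, A.; Risteski, A. Statistical Efficiency of Score Matching: The View from Isoperimetry. arXiv:2210.00726, 2022.
10. Qin, Y.; Risteski, A. Fit Like You Sample: Sample-Efficient Generalized Score Matching from Fast Mixing Diffusions. arXiv:2306.09332, 2023.
11. Ge, R.; Lee, H.; Risteski, A. Simulated Tempering Langevin Monte Carlo II: An Improved Proof using Soft Markov Chain Decomposition. arXiv:1812.00793, 2018.
12. Chen, H.-B.; Chewi, S.; Niles-Weed, J. Dimension-Free Log-Sobolev Inequalities for Mixture Distributions. *J. Funct. Anal.* 2021, 281, 109236.
13. Aida, S.; Shigekawa, I. Logarithmic Sobolev Inequalities and Spectral Gaps: Perturbation Theory. *J. Funct. Anal.* 1994, 126, 448–475.
14. Wenliang, L. K.; Kanagawa, H. Blindness of Score-Based Methods to Isolated Components and Mixing Proportions. arXiv:2008.10087, 2020.
15. Block, A.; Polyanskiy, Y. The Sample Complexity of Approximate Rejection Sampling with Applications to Smoothed Online Learning. *COLT* 2023.
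16. Koehler, F.; Vuong, T.-D. Sampling Multimodal Distributions with the Vanilla Score: Benefits of Data-Based Initialization. *ICLR* 2024.
17. Wigner, E. The Transition State Method. *Trans. Faraday Soc.* 1938, 34, 29–41.
18. Bakry, D.; Gentil, I.; Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators*; Springer, 2014.
19. Borell, C. Positivity Improving Operators and Hypercontractivity. *Math. Z.* 1982, 180, 225–234.

# Appendix

## A. Related Work

### A.1 Temporal supervision of energies

Time score matching was introduced by Choi et al. [5]. Conditional objectives were derived by Yu et al. [6] and Guth et al. [7]. The error bound in [6] measures the time-score error under the data distribution at every noise level, rather than under $p_t$. Guth et al. argue informally that joint supervision connects modes through space and time. Consistency and asymptotic variance for a contrastive version are established in [8].

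The closest result to ours is Theorem 1 of [4]. Its proof transports the whole target along the probability flow. Lemma 8 below is a general form of that step, and Proposition 5 is a direct refinement of it. Our main new ingredient is the covariance inequality in Lemma 9.

### A.2 Functional inequalities and score matching

Koehler et al. [9] relate the accuracy of score matching at one noise level to isoperimetry. Qin and Risteski [10] prove a Poincaré inequality jointly in position and noise level for Gaussian mixtures with a shared covariance. They use the mixture decomposition method of [11]. We also decompose the target, but choose the components from the model's error, so the target needs no mixture structure.

Gaussian smoothing is known to create functional inequalities [12]. Our proof of Proposition 3 uses the perturbation idea of Aida and Shigekawa [13].

### A.3 Spurious wells and data-initialized dynamics

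The blindness of spatial score matching to isolated components is known [14]. Proposition 6 shows that it survives temporal supervision. Capping a density ratio, as in $\tilde p_b$, is familiar from approximate rejection sampling [15].

Koehler and Vuong [16] analyze data-initialized Langevin dynamics when the force error is small. Theorem 7 instead uses an equilibrium flux bound in the spirit of transition state theory [17].

## B. Technical Details

### B.1 Assumptions and Standard Inequalities

**Assumptions.**

- **(H1)** The density $q$ is positive and continuous, $D_{\rm KL}(q\|\gamma)<\infty$, and $e^{-u_0^\theta}$ is integrable.
- **(H2)** The residual $h$ is continuous on $[0,1]\times\mathbb R^d$ and $C^1$ on $(0,1]\times\mathbb R^d$.
- **(H3)** Both $S$ and $\int_0^1\mathbb E_{p_t}(\partial_th_t)^2dt$ are finite.

Besides terminal matching, the hypotheses of (1) require $C^2$ densities, scores of linear growth, a finite second moment, finite errors, and tails $p_t(x)=O(e^{-|x|^k})$. They imply (H1)–(H3) for the normalized energy $-\log p_t^\theta$. Normalizing changes none of $S$, $T$, $R$ and $p^\theta$.

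For a density $\rho$, let $\rho_t$ be its evolution under the noising process, and put $v_t^\rho=-\frac{\beta(t)}2\nabla\log(\rho_t/\gamma)$. Then $\rho_t/\gamma=P_t(\rho/\gamma)$, where

$$
P_tf(x)=\int f(\alpha_tx+\sigma_tz)\gamma(z)\,dz .
$$

For $t>0$, the density $\rho_t$ is positive and solves $\partial_t\rho_t+\nabla\cdot(\rho_tv_t^\rho)=0$ classically.

We use Pinsker's inequality, the fact that the KL divergence is at most the Rényi divergence of any order $r>1$, and four standard results.

- **(F1)** *De Bruijn's identity* [18]. If $D_{\rm KL}(\rho\|\gamma)<\infty$, then $\int_0^1\frac2{\beta}\mathbb E_{\rho_t}|v_t^\rho|^2dt=D_{\rm KL}(\rho\|\gamma)-D_{\rm KL}(\rho_1\|\gamma)$.
- **(F2)** *Gaussian Poincaré and log-Sobolev inequalities* [18]. For $\psi\in H^1(\gamma)$, we have $\operatorname{Var}_\gamma\psi\le\mathbb E_\gamma|\nabla\psi|^2$ and $\operatorname{Ent}_\gamma\psi^2\le2\mathbb E_\gamma|\nabla\psi|^2$.
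- **(F3)** *Entropy inequality* [18]. We have $\mathbb E_\pi U\le D_{\rm KL}(\pi\|\gamma)+\log\mathbb E_\gamma e^U$. Taking $U$ linear gives $|\int z\,\pi(dz)|^2\le2D_{\rm KL}(\pi\|\gamma)$.
- **(F4)** *Reverse hypercontractivity* [19]. If $f>0$ and $\alpha_t^2\le1/4$, then $\mathbb E_\gamma(P_tf)^{-1}\le(\mathbb E_\gamma\sqrt f)^{-2}$.

Below, $\chi$ is a fixed smooth nonincreasing function that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

### B.2 Transport along a Probability Flow

Write $S_\rho(F)=\int_0^1\frac\beta2\mathbb E_{\rho_t}|\nabla F_t|^2dt$.

**Lemma 8 (Transport identity).** *Let $D_{\rm KL}(\rho\|\gamma)<\infty$ and $0<\tau\le1$. Let $F$ have the regularity in (H2). Suppose that $S_\rho(F)$, $\int_0^1\mathbb E_{\rho_t}|\partial_tF_t|\,dt$ and $\mathbb E_{\rho_\tau}|F_\tau|$ are finite. Then*

$$
\int_0^1\mathbb E_{\rho_t}|v_t^\rho\cdot\nabla F_t|\,dt\le\sqrt{D_{\rm KL}(\rho\|\gamma)\,S_\rho(F)},\tag{S1}
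$$

$$
\mathbb E_\rho|F_0|\le\mathbb E_{\rho_\tau}|F_\tau|+\int_0^\tau\mathbb E_{\rho_t}|\partial_tF_t+v_t^\rho\cdot\nabla F_t|\,dt,\tag{S2}
$$

$$
\mathbb E_\rho F_0=\mathbb E_{\rho_\tau}F_\tau-\int_0^\tau\mathbb E_{\rho_t}[\partial_tF_t+v_t^\rho\cdot\nabla F_t]\,dt.\tag{S3}
$$

*Proof.* Cauchy–Schwarz and (F1) give (S1), and also $\int_0^1\mathbb E_{\rho_t}|v_t^\rho|\,dt<\infty$.

Let $\phi$ be bounded and $C^1$, with $|\phi'|\le1$. Test the continuity equation against $\phi(F_t(x))\chi(|x|/n)$ on $[t_0,\tau]$, where $t_0>0$. The term containing the gradient of the cutoff is $O(1/n)$. Let $n\to\infty$ and then $t_0\to0$, using dominated convergence and continuity of the paths of the noising process. This proves (S3) with $\phi(F)$ in place of $F$.

Choose such functions with $0\le\phi_n(y)\le|y|$ and $\phi_n(y)\to|y|$. Fatou's lemma gives (S2), so $F_0\in L^1(\rho)$. Finally, take $\phi_n(y)=n\tanh(y/n)$. Dominated convergence gives (S3). ∎

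In particular, $R<\infty$ implies $h_0\in L^1(q)$.

### B.3 A Covariance Inequality

**Lemma 9 (Zero-time covariance bound).** *Suppose $R<\infty$. Let $g$ be measurable, with $\mathbb E_qg=0$ and $|g|\le M$. For $0<\zeta\le1/e$, put $N=\max\{\mathbb E_qg^2,\zeta M^2\}$. Then*

$$
|\mathbb E_q[gh_0]|\le\sqrt N\,\big(\sqrt T+\sqrt R+\sqrt{H(\zeta)S}\,\big).
$$

*Proof.* Write $A=A(\zeta)\ge1$, $\delta=A^{-1/2}\le1$ and $\kappa=1+\delta$.

**Rounding.** Enumerate the set $\{0\}\cup\{\pm M\kappa^{-n}:n\ge0\}$ as $\{y_i\}$. Then

$$
\sum_iy_i^2=\frac{2M^2(1+\delta)^2}{\delta(2+\delta)}\le\frac{8M^2}{3\delta}.\tag{S4}
$$

Round $g(X_0)$ randomly to one of its two neighboring grid points, leaving $0$ fixed, so that the result $G$ satisfies $\mathbb E[G\mid X_0]=g(X_0)$. The extra randomness is independent of the noising process. If $y\le|g(X_0)|\le\kappa y$ for consecutive grid points, then

$$
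\mathbb E[G^2\mid X_0]=(1+\kappa)y|g|-\kappa y^2\le\frac{(1+\kappa)^2}{4\kappa}g^2\le\Big(1+\frac{\delta^2}4\Big)g^2 .
$$

With $N'=(1+\frac1{4A})N$, we therefore have $\mathbb EG^2\le N'$ and $\zeta M^2\le N'$.

**Entropy of the subensembles.** Let $a_i=\mathbb P(G=y_i)$, and discard indices with $a_i=0$. Let $\rho^i$ be the law of $X_0$ given $G=y_i$. Then $\sum_ia_i\rho_t^i=p_t$. In particular $\rho^i\le q/a_i$, so for every $\lambda\ge0$,

$$
\mathsf K_i:=D_{\rm KL}(\rho^i\|\gamma)\le\log\frac1{a_i}+\lambda+\mathbb E_{\rho^i}(\ell-\lambda)_+<\infty .\tag{S5}
$$

Apply the inequality $a\log(w/a)\le w/e$ with $w=\delta\zeta$. By (S4) and $8/(3e)<1$,

$$
\sum_ia_iy_i^2\log\frac1{a_i}\le\mathbb EG^2\log\frac1{\delta\zeta}+\frac{\delta\zeta}e\sum_iy_i^2\le N'\Big(\log\frac1\zeta+\frac12\log A+1\Big).
$$

The last two terms of (S5), summed with weights $a_iy_i^2$, contribute at most

$$
\lambda\,\mathbb EG^2+M^2\mathbb E_q(\ell-\lambda)_+\le N'\big(\lambda+\zeta^{-1}\mathbb E_q(\ell-\lambda)_+\big).
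$$

Taking the infimum over $\lambda$ gives

$$
\sum_ia_iy_i^2\mathsf K_i\le N\Big(1+\frac1{4A}\Big)\Big(A+\frac12\log A+1\Big)\le N\,H(\zeta).\tag{S6}
$$

**Transport.** Fix $\tau$ with $\operatorname{Var}_{p_\tau}(h_\tau)<\infty$. Since $\rho_t^i\le p_t/a_i$, Lemma 8 applies to $\rho^i$ and $h$. Multiply (S3) by $a_iy_i$ and sum over $i$. Using $\mathbb E[G\mid X_0,X_t]=g(X_0)$, we get

$$
\mathbb E_q[gh_0]=\mathbb E[g(X_0)h_\tau(X_\tau)]-\int_0^\tau\mathbb E[g(X_0)\,\partial_th_t(X_t)]\,dt-\sum_ia_iy_i\int_0^\tau\mathbb E_{\rho_t^i}[v_t^{\rho^i}\!\cdot\nabla h_t]\,dt .
$$

The sums that produce the expectations converge absolutely because $|y_i|\le M$.

As $g$ has mean zero, the first two terms on the right are bounded in absolute value by $\sqrt{N\operatorname{Var}_{p_\tau}(h_\tau)}$ and $\sqrt{NT}$. For the third, note that $\sum_ia_iS_{\rho^i}(h)=S$. By (S1), Cauchy–Schwarz and (S6), it is bounded by

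$$
\sum_ia_i|y_i|\sqrt{\mathsf K_i\,S_{\rho^i}(h)}\le\sqrt{N\,H(\zeta)\,S}.
$$

Take the infimum over $\tau$. ∎

### B.4 Proof of the Two-Sided Distribution Error Bound

*Proof of Theorem 1.* Put

$$
w=\frac{\tilde p_b}q\in(0,b],\qquad \Delta=\log\frac{e^{\operatorname{Leak}_b}\,p^\theta}{\tilde p_b}\ge0 .
$$

The function $\Delta$ vanishes outside $\{w=b\}$, and

$$
\log(q/p^\theta)=\operatorname{Leak}_b-\log w-\Delta .\tag{S7}
$$

The left side equals $h_0$ plus a constant, so it lies in $L^1(q)$. Hence $-\log w=\max\{\log(q/p^\theta)-\operatorname{Leak}_b,\,-\log b\}$ and $\Delta$ are also integrable.

Take $g=1-w$, which has mean zero and satisfies $|g|\le b$. By (S7),

$$
Q:=\mathbb E_q[gh_0]=\mathbb E_q[(w-1)\log w]+(b-1)\mathbb E_q\Delta=J(q,\tilde p_b)+(b-1)\mathbb E_q\Delta .
$$

Thus $J(q,\tilde p_b)\le Q$. Averaging (S7) also gives

$$
D_{\rm KL}(q\|p^\theta)-\operatorname{Leak}_b=D_{\rm KL}(q\|\tilde p_b)-\mathbb E_q\Delta .
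$$

Since $b\ge2$, this is a difference of two numbers in $[0,Q]$. It remains to show that $Q\le\varepsilon_b$.

The function $(w-1)/\log w=\int_0^1w^y\,dy$ is increasing. Therefore $g^2\le c_b(w-1)\log w$, and $\mathbb E_qg^2\le c_bQ$. Lemma 9 gives

$$
Q^2\le\max\{c_bQ,\,b^2\zeta\}\,\big(\sqrt T+\sqrt R+\sqrt{H(\zeta)S}\,\big)^2 .
$$

If $c_bQ\ge b^2\zeta$, divide by $Q$. Otherwise $Q\le b^2\zeta$, because $c_b\ge1$. Taking the infimum over $\zeta$ completes the proof. ∎

*Proof of Corollary 2.* Take $\zeta=S/b^2\le1/4$. Then $b^2\zeta=S\le c_bH(\zeta)S$, so the first term of the maximum in $\varepsilon_b$ dominates.

(i) Use $y_+\le e^{(r-1)y-1}/(r-1)$ with

$$
\lambda=D_r+\frac{\log(1/\zeta)-1}{r-1}\ge0 .
$$

This gives $\mathbb E_q(\ell-\lambda)_+\le\zeta/(r-1)$. Hence $A(\zeta)\le D_r+r'\log(1/\zeta)=\Lambda$.

(ii) The density $q$ is bounded, so $\ell(x)\le C+|x|^2/2$. The tail assumption gives $\mathbb E_q(\ell-\lambda)_+\le C'e^{-c\lambda^{k/2}}$. Choose $\lambda$ to be a large multiple of $\log^{2/k}(1/\zeta)$. Then $H(\zeta)=O(\log^{\max\{1,2/k\}}(1/\zeta))$. ∎

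### B.5 Proof of Automatic Terminal Control

*Proof of Proposition 3.* Define $t_*\in(0,1)$ by $\alpha_{t_*}^2=e\alpha_1^2$, so that $\int_{t_*}^1\beta/2=1/2$. Fix $t\in[t_*,1]$ at which $\mathbb E_{p_t}|v_t|^2<\infty$. By (F1), almost every $t$ qualifies. The hypothesis implies

$$
\xi:=\frac{\alpha_t^2}{\sigma_t^2}\le\frac1{16\,r'(1+D_r)} .
$$

We show that $p_t$ has Poincaré constant at most $4$.

Let $f=q/\gamma$ and $f_t=P_tf$. Differentiating the Gaussian kernel shows that $\nabla\log f_t(x)$ is $\sqrt\xi$ times the mean of the probability measure $\pi_x(dz)=f(\alpha_tx+\sigma_tz)\gamma(z)\,dz/f_t(x)$. Apply (F3), and bound $D_{\rm KL}(\pi_x\|\gamma)$ by the Rényi divergence of order $r$. This gives

$$
4|\nabla\log f_t|^2\le\eta\log\frac{P_t(f^r)}{f_t^{\,r}},\qquad\eta=\frac{8\xi}{r-1}.
$$

Here $(r+1)\eta\le16\xi r'\le1$, so $r\eta/(1-\eta)\le1$. The inequalities of Hölder and Jensen yield

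$$
\mathbb E_\gamma e^{4|\nabla\log f_t|^2}\le(\mathbb E_\gamma f^r)^\eta\,(\mathbb E_\gamma f_t^{-1})^{r\eta}.
$$

We have $\mathbb E_\gamma f^r=e^{(r-1)D_r}$. Also $\mathbb E_\gamma\sqrt f=\mathbb E_qe^{-\ell/2}\ge e^{-D_r/2}$, so (F4) gives $\mathbb E_\gamma f_t^{-1}\le e^{D_r}$. Consequently

$$
\log\mathbb E_\gamma e^{4|\nabla\log f_t|^2}\le(2r-1)\eta D_r\le16\,\xi\,r'D_r\le1 .\tag{S8}
$$

Let $\phi$ be bounded and $C^1$, with $\nabla\phi\in L^2(p_t)$. Set $\psi=(\phi-c)\sqrt{f_t}$, with $c$ chosen so that $\mathbb E_\gamma\psi=0$. Our choice of $t$ ensures $\psi\in H^1(\gamma)$. By (F3), (S8) and (F2),

$$
4\,\mathbb E_\gamma[\psi^2|\nabla\log f_t|^2]\le\operatorname{Ent}_\gamma\psi^2+\mathbb E_\gamma\psi^2\le3\,\mathbb E_\gamma|\nabla\psi|^2 .
$$

Since $\nabla\psi=\sqrt{f_t}\,\nabla\phi+\frac12\psi\nabla\log f_t$, we obtain

$$
\|\nabla\psi\|_{L^2(\gamma)}\le\|\nabla\phi\|_{L^2(p_t)}+\tfrac12\|\nabla\psi\|_{L^2(\gamma)} .
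$$

Therefore $\operatorname{Var}_{p_t}\phi\le\mathbb E_\gamma\psi^2\le\mathbb E_\gamma|\nabla\psi|^2\le4\,\mathbb E_{p_t}|\nabla\phi|^2$.

Apply this to $n\tanh(h_t/n)$ and use Fatou's lemma. It gives $R\le4\,\mathbb E_{p_t}|\nabla h_t|^2$ for almost every $t\in[t_*,1]$. Integrating against $\beta/2$ gives $R/2\le4S$. ∎

### B.6 Proof of Optimality

*Proof of Theorem 4.* The target consists of a bulk and a narrow rare state. The model overweights the rare state by the factor $b$.

Let $L\to\infty$. The constants $c>0$ below do not depend on $L$. We use the following parameters.

- Case (i): $z=2$, $a=e^{-dL/r'}$ and $\omega=0$.
- Case (ii): $z=L^{1/4}$, $a=1/L$ and the prescribed $\omega$.

**The target.** Let $\Phi$ be the standard normal distribution function, and set

$$
q=(1-a)\mu+a\nu,\qquad\mu(x)=m^{-1}\Phi(L(x_1-z))\gamma(x),\qquad\nu=\mathcal N(0,e^{-2L}I).
$$

The normalizing constant satisfies $m\ge\Phi(-z)/2$. Thus $1/m\le88$ in case (i), and $\log(1/m)=O(\sqrt L)$ in case (ii).

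Since $\nu/\gamma\le e^{dL}$, we have $\|\nu/\gamma\|_{L^r(\gamma)}\le e^{dL/r'}$. Hence

$$
D_r=r'\log\|q/\gamma\|_{L^r(\gamma)}\le r'\log\big(m^{-1}+ae^{dL/r'}\big).
$$

This is at most $5r'$ in case (i), and at most $(1+o(1))dL$ in case (ii).

The noised components are

$$
\mu_t(x)=m^{-1}\,\Phi\Big(\frac{\alpha_tx_1-z}{\sqrt{L^{-2}+\sigma_t^2}}\Big)\gamma(x),\qquad\nu_t=\mathcal N(0,s_t^2I),\qquad s_t^2=\sigma_t^2+\alpha_t^2e^{-2L}.
$$

As $\sigma_t^2=O(t)$, the first formula gives

$$
\mu_t(|x|\le1)\le e^{-cL^2}\qquad(0\le t\le2L^{-2}).\tag{S9}
$$

Put $z_1=\alpha_1z/2$. In case (ii), uniformly in $t\in[0,1]$,

$$
\mu_t(x_1\le z_1+2)+\nu_t(x_1\ge z_1)\le e^{-c\sqrt L}.\tag{S10}
$$

Indeed, $\mu(x_1\le3z/4)\le m^{-1}\Phi(-Lz/4)$. A point starting with $x_1>3z/4$ has $x_1\le z_1+2$ at time $t$ with probability at most $\Phi(2-\alpha_1z/4)$. The bound for $\nu_t$ follows from $s_t\le1$.

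**The model.** Choose a smooth radial function $0\le\phi\le1$ with

$$
\phi=1\ \text{ on }\ |x|\le Le^{-L},\qquad\phi=0\ \text{ on }\ |x|\ge L^{-3},\qquad|\nabla\phi(x)|\le\frac{1+o(1)}{L|x|}.
$$

This standard logarithmic cutoff exists because $\log|x|$ varies by $L-4\log L$ between the two radii. Set $B=\log b$ and

$$
F^1_t(x)=\chi(L^2t)\phi(x),\qquad F^2_t(x)=(1-t)\chi(x_1-z_1),\qquad F=(1-\omega)F^1+\omega F^2 .
$$

Define $u_t^\theta=-\log p_t-BF_t$, so that $h=-BF$.

Both components of $p_t$ have Gaussian tails and scores of linear growth, uniformly in $t$. The same then holds for $p_t$. The function $F$ is smooth with bounded derivatives and vanishes at $t=1$. So the hypotheses of (1) hold.

Also $p^\theta=q\,b^{F_0}/Z$, with $0\le F_0\le1$ and $Z=\mathbb E_qb^{F_0}\ge1$. Hence $p^\theta\le bq$ and $\operatorname{Leak}_b=0$.

**The distribution error.** We have $\nu(F_0=1)\to1$. By (S9) and (S10), $\mu(F_0>0)=o(a)$. Therefore $Z=1+a(b-1+o(1))$, and

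$$
J=B\,\mathbb E_q\big[(b^{F_0}/Z-1)F_0\big]\sim a(b-1)B=c_b\,aB^2,
$$

$$
D_{\rm KL}(q\|p^\theta)=\log Z-B\,\mathbb E_qF_0\sim a(b-1-B).
$$

**The training errors.** The first derivatives of $F^1$ are $O(e^L)$. By (S9), their squared integrals against $\mu_t\,dt$ are $o(a/L)$.

For the rare state, use $\mathbb E_{\nu_t}|x|^{-2}=1/((d-2)s_t^2)$ and $\beta/s_t^2=\beta+\frac d{dt}\log s_t^2$. These give

$$
S_\nu(F^1)\le\frac{1+o(1)}{(d-2)L^2}\int_0^1\frac{\beta(t)}{2s_t^2}\,dt=\frac{1+o(1)}{(d-2)L}.
$$

The derivative $\partial_tF^1$ is $O(L^2)$ and is supported where $L^{-2}\le t\le2L^{-2}$ and $|x|\le L^{-3}$. At those times $s_t\ge c/L$, so $\nu_t(|x|\le L^{-3})=O(L^{-2d})$. Thus $\int_0^1\mathbb E_{\nu_t}(\partial_tF^1)^2dt=O(L^{2-2d})=o(1)$.

The function $F^2$ occurs only in case (ii). There (S10) gives $S_q(F^2)=o(a/L)$ and $\int_0^1\mathbb E_{p_t}(\partial_tF^2)^2dt\le(1+o(1))a$.

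By the triangle inequality in $L^2$,

$$
T\le(\omega^2+o(1))\,aB^2,\qquad S\le\big((1-\omega)^2+o(1)\big)\frac{aB^2}{(d-2)L}.
$$

Recall that $aB^2\sim J/c_b$ and that $y\log(1/y)$ is increasing near $0$. In case (i), $\log(L/a)\sim dL/r'$, which gives the stated bound on $r'S\log(1/S)$. In case (ii), $S=O(L^{-2})$, so $S\log(1/S)=o(a)$. The bound on $D_rS$ follows from $D_r\le(1+o(1))dL$. ∎

### B.7 Proofs for the Square-Root Regime

*Proof of Proposition 5.* Apply (S2) with $\rho=q$, $\tau=1$ and $F_t=\log(p_t/p_t^\theta)$. The terminal term vanishes. Cauchy–Schwarz bounds the integral by $K^{-1}\mathcal E_{\rm time}+\mathcal E_{\rm space}$. Finally, $D_{\rm KL}(q\|p^\theta)=\mathbb E_qF_0$ and $\operatorname{TV}(q,p^\theta)=\mathbb E_q(1-e^{-F_0})_+$ are both at most $\mathbb E_q|F_0|$. ∎

*Proof of Proposition 6.* Here $p_t=\gamma$ and $K=1$. Let $m_t=m(1-t)^4$ and

$$
e^{-u_t^\theta(x)}=\gamma(x)+m_t\,\gamma(x-ze_1),\qquad z\to\infty .
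$$

The hypotheses of (1) hold. We have $h_t=-\log(1+m_tU)$, where $U=e^{zx_1-z^2/2}$ and $\mathbb E_\gamma\sqrt U=e^{-z^2/8}$.

Put $\vartheta=m_tU/(1+m_tU)$, so that $\vartheta^2\le\sqrt{m_tU}$. Since $|\nabla h_t|=z\vartheta$ and $|\partial_th_t|=4\vartheta/(1-t)$,

$$
\mathbb E_\gamma\big[|\nabla h_t|^2+(\partial_th_t)^2\big]\le(z^2+16)\sqrt m\,e^{-z^2/8}\to0
$$

uniformly in $t$.

The partition function is $1+m_t$. Therefore

$$
\mathcal E_{\rm time}^2\to\int_0^1\Big(\frac{\dot m_t}{1+m_t}\Big)^2dt\le\frac{16m^2}7 .
$$

Because $\log(1+y)\le\sqrt y$, we get

$$
D_{\rm KL}(q\|p^\theta)=\log(1+m)-\mathbb E_\gamma\log(1+mU)\to\log(1+m).
$$

Lastly, $\operatorname{TV}(q,p^\theta)=\frac m{1+m}\operatorname{TV}(\gamma,\gamma(\cdot-ze_1))\to\frac m{1+m}$. ∎

### B.8 Proof of the Simulation Error Bound

*Proof of Theorem 7.* Write $\tilde p=\tilde p_2$ and $E=\{\tilde p=2q\}$. Theorem 1 gives $J(q,\tilde p)\le\varepsilon_2$. Apply Pinsker's inequality in both directions, and note that the nonnegative integrand $(w-1)\log w$ of $J$ equals $\log2$ on $E$. This yields

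$$
2\operatorname{TV}(q,\tilde p)\le\sqrt{\varepsilon_2},\qquad q(E)\le\varepsilon_2/\log2 .\tag{S11}
$$

Let $\varphi=\tilde p/p^\theta=\min\{e^{\operatorname{Leak}_2},\,2q/p^\theta\}$. Along every trajectory, $\varphi(Y_s)$ is absolutely continuous. For almost every $s$,

$$
\Big|\frac d{ds}\varphi(Y_s)\Big|\le\mathbf 1_E(Y_s)\,\frac{2q(Y_s)}{p^\theta(Y_s)}\,|\nabla h_0(Y_s)\cdot V_s| .
$$

Let $\mathbb E_{\rm eq}$ denote expectation for the process started from $p^\theta\otimes\gamma$. By stationarity and the Gaussian law of the velocity,

$$
\mathbb E_{\rm eq}|\varphi(Y_s)-\varphi(Y_0)|\le2s\sqrt{2/\pi}\;\mathbb E_q[\mathbf 1_E|\nabla h_0|].\tag{S12}
$$

Let $\tilde p_s^{\rm MD}$ be the law of $Y_s$ for the process started from $\tilde p\otimes\gamma$. For every Borel set $O$, stationarity gives

$$
\tilde p_s^{\rm MD}(O)-\tilde p(O)=\mathbb E_{\rm eq}\big[(\varphi(Y_0)-\varphi(Y_s))\mathbf 1_O(Y_s)\big].
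$$

The difference $\varphi(Y_0)-\varphi(Y_s)$ has mean zero, so this expression is bounded in absolute value by half of (S12). By Hölder's inequality, (S11) and $\sqrt{2/\pi}/\log2<1.2$,

$$
\operatorname{TV}(\tilde p,\tilde p_s^{\rm MD})\le s\sqrt{2/\pi}\;\Gamma_j\,q(E)^{1-1/j}\le1.2\,s\,\Gamma_j\,\varepsilon_2^{\,1-1/j}.
$$

Markov kernels contract total variation, so $\operatorname{TV}(\tilde p_s^{\rm MD},q_s^{\rm MD})\le\operatorname{TV}(\tilde p,q)$. The triangle inequality and (S11) finish the proof. ∎

### B.9 Discussion

**Zero-time forces need not converge.** Take $q=\gamma$ and $h_t(x)=n^{-1}\chi(nt)\sin(nx_1)$, with $n\ge2$. Then $R=0$, $S+T=O(1/n)$ and $\Gamma_\infty=1$, while $\Gamma_2^2\to1/2$. A Girsanov comparison with the exact dynamics gives no vanishing bound here. Theorem 7 gives a vanishing error for all $s=o(n/\log n)$.

**Diffusion-time weighting.** Like (1), our bounds use weights that stay positive at $t=0$. The experiments in [4] use weights of order $t$ near zero, and for such weights no zero-time guarantee is possible. To see this, take $q=\gamma$ and $h_t(x)=\chi(3+n^{-1}\log t)\sin x_1$. Then

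$$
\int_0^1t\,\mathbb E_\gamma\big[|\nabla h_t|^2+(\partial_th_t)^2\big]dt=O(1/n),
$$

although $p^\theta\propto\gamma e^{-\sin x_1}$ does not depend on $n$. With these weights, our results apply to the path restricted to $[t_0,1]$ for $t_0>0$, with target $p_{t_0}$ and potential $u_{t_0}^\theta$.
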